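\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\T}{\intercal}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\mz}{\mathbf{z}}
\newcommand{\me}{\mathbf{e}}
\newcommand{\md}{\mathbf{d}}
\newcommand{\mh}{\mathbf{h}}
\newcommand{\mb}{\mathbf{b}}
\newcommand{\mn}{\boldsymbol{\nu}}
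\newcommand{\tk}{\tilde{k}}

\begin{document}

\title{Instance-Sharp Transient Times and Optimal Weights for Distributed Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many iterations distributed stochastic gradient descent (DSGD) needs to reach the centralized convergence rate when $n$ agents minimize an average of smooth, strongly convex costs. Pu, Olshevsky and Paschalidis bounded this transient time by $\cO(n/(1-\rho_w)^2)$, where $1-\rho_w$ is the spectral gap, and gave a quadratic problem attaining the bound. We prove upper and lower bounds for every instance with nondegenerate noise and every doubly stochastic mixing matrix $\mW$. They match up to constant factors, one mixing time, and the time needed to forget the initial point. In particular, with self-weights bounded below, the worst case is governed by the smallest nonzero singular value of $\mI-\mW$, which can be of order $\sqrt{1-\rho_w}$. We then optimize over fixed nonnegative weights and local stepsize multipliers. The transient time becomes $\cO(nD^4)$ on every graph of diameter $D$ and $\cO(n^3\log^4n)$ on every $2$-connected graph. Its optimal order is $n^3$ on rings, $n^2$ on square grids and $n\log^4n$ on complete binary trees, where the spectral gap bound gives at best $n^5$, $n^3$ and $n^3$.
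\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $\mathcal N=\{1,\dots,n\}$, $n\ge2$, be a set of agents who exchange messages over a network in order to solve
\begin{equation}\label{problem}
\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The cost $f_i$ is smooth, strongly convex and private to agent $i$. At iteration $k$ the agent holds a vector $x_i(k)$ and observes a noisy gradient $g_i(k)=\nabla f_i(x_i(k))+\nu_i(k)$. We use the noise model of \cite{POP}, with $\cF(k)$ denoting the whole history before the samples of iteration $k$ are drawn.

\begin{assumption}\label{a:noise}
Given $\cF(k)$, the vectors $\nu_1(k),\dots,\nu_n(k)$ are independent and have mean zero. For some $\sigma>0$ and $M\ge0$,
\[
v_i(k):=\bE[\|\nu_i(k)\|^2\mid\cF(k)]\le\sigma^2+M\|\nabla f_i(x_i(k))\|^2 .
\]
\end{assumption}

The simplest method for \eqref{problem} is distributed stochastic gradient descent (DSGD) \cite{NO,CS12}, in which each agent takes a gradient step and then averages with its neighbors. Its error eventually decays at the rate of centralized stochastic gradient descent (SGD). The number of iterations before this happens is the \emph{transient time}. Pu, Olshevsky and Paschalidis \cite{POP} proved that it is $\cO(n/(1-\rho_w)^2)$, where $1-\rho_w$ is the spectral gap of the mixing matrix. Their matching lower bound uses a symmetric matrix and quadratic costs aligned with its slowest eigenvector.

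This leaves two questions. What is the transient time of a \emph{given} problem under a \emph{given} mixing matrix? And how short can it be made on a given graph by choosing the weights? We answer the first in general, and the second for several classes of graphs.

\subsection{Related Works}

For DSGD, the analysis in \cite{Kol} gives the same dependence on $n$ and $\rho_w$ as \cite{POP}. The papers \cite{Neg,Vog,LeB} show that the rest of the spectrum and the placement of the data also matter. The two results closest to ours are recent, and both assume a symmetric mixing matrix. Takezawa, Koloskova and Stich \cite{Tak} replace the spectral gap in the noise term by a sum over all eigenvalues. Their heterogeneity term still leads to the transient time $n/(1-\rho_w)^2$. Versini, Mangold and Dieuleveut \cite{Ver} use a small constant stepsize and bounded third derivatives. They show that the stationary bias is determined, to first order, by the matrix called $\Sigma_\infty$ below. We need neither symmetry nor higher derivatives, and we bound the error from both sides in finite time.

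Other algorithms have shorter transient times. Exact diffusion achieves $\cO(n/(1-\rho_w))$ \cite{HP,YAH}, and momentum tracking achieves $\cO(\sqrt{n/(1-\rho_w)})$ \cite{HPN}. Accelerated gossip with gradient accumulation achieves $\tilde\cO((1-\rho_w)^{-1/2})$ \cite{YAH}; see also \cite{SY}. These methods use auxiliary variables or inner loops. Our results concern DSGD itself, which keeps one vector per agent.

Our choice of weights draws on Markov chain theory. Nonreversible chains on enlarged state spaces can mix quadratically faster than reversible ones \cite{DHN,CLP}. Chatterjee \cite{Cha} showed that time averages of a chain are governed by the singular value gap of its generator. Olesker-Taylor and Zanetti \cite{OZ} obtained reversible chains with relaxation time $\cO(D^2)$ on any graph of diameter $D$ by perturbing the uniform stationary law. Lemma~\ref{l:routing} extends their idea to nonreversible chains, using the path method of \cite{DS}.

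\subsection{Main Contribution}

First, we identify a quantity $T_*$, defined in \eqref{Tstar}, which depends only on the mixing matrix, the noise bound and the local gradients at the optimum. Theorem~\ref{t:upper} bounds the error by $1+\cO(T_*/k)$ times the centralized rate, plus a network independent initialization term. This implies \cite[Theorem 1]{POP} and removes its $k^{-3/2}$ term. Theorem~\ref{t:lower} gives a converse for every instance, so $T_*$ determines the transient time (Corollary~\ref{c:instance}).

Second, when the self-weights are bounded below, the worst-case transient time is $\Theta(n/\gamma_w^2)$, where $\gamma_w\le1/2$ is the singular value gap (Corollary~\ref{c:worst}). This can be as small as $n/(1-\rho_w)$. These two results concern the algorithm and stepsizes of \cite{POP} without any change.

Third, we allow row stochastic weights, compensated by fixed local stepsize multipliers. Theorem~\ref{t:design} bounds the transient time in terms of path and cycle lengths in the graph. Theorem~\ref{t:optimal} shows that the resulting orders are optimal on rings, square grids and complete binary trees.

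\subsection{Notation}

Local vectors are stacked as the rows of $n\times p$ matrices such as $\mx$ and $\mn$, and $\nabla F(\mx)$ has rows $\nabla f_i(x_i)^\T$. The Euclidean and Frobenius norms are written $\|\cdot\|$, and the spectral norm $\|\cdot\|_2$. Put $\mJ=\frac1n\one\one^\T$, $\Pi=\mI-\mJ$ and $\mQ=\mW-\mJ$. The network is a connected undirected graph, and $w_{ij}=0$ unless $i=j$ or $i,j$ are adjacent.

\begin{assumption}\label{a:W}
The matrix $\mW$ is nonnegative and doubly stochastic, and $\rho_w:=\|\mQ\|_2<1$.
\end{assumption}

In particular $\|\mW\|_2=1$. The mixing time and the singular value gap are
\[
\tau:=\min\{t\ge1:\|\mQ^t\|_2\le\tfrac12\},\qquad
\gamma_w:=\min_{0\ne\phi\perp\one}\frac{\|(\mI-\mW)\phi\|}{\|\phi\|}\in[1-\rho_w,2].
\]
Let $x_*$ solve \eqref{problem}. Let $\mG:=\nabla F(\one x_*^\T)$, with rows $G_i^\T$, so that $\mJ\mG=0$. Write
\[
A:=\|\mx(0)-\one x_*^\T\|^2,\quad B:=\|\mG\|^2,\quad s_i^2:=\sigma^2+2M\|G_i\|^2,\quad \bar M:=\frac1n\sum_is_i^2 .
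\]
With $[\mQ^t]_i$ denoting the $i$-th column of $\mQ^t$, define
\[
\Sigma_j:=\sum_{t=1}^j\mQ^t\mG,\qquad H_k:=\max_{1\le j\le k}\|\Sigma_j\|^2,\qquad
S_k:=\sum_{t=1}^k\sum_is_i^2\|[\mQ^t]_i\|^2 .
\]
Thus $H_k$ and $S_k$ measure the heterogeneity and the noise that accumulate over $k$ rounds of mixing. Set $H:=\sup_kH_k$, $S:=\sup_kS_k$ and
\begin{equation}\label{Tstar}
T_*:=\tau+\frac{H+S}{\bar M}.
\end{equation}

\begin{lemma}\label{l:mix}
Under Assumption~\ref{a:W}:
\begin{enumerate}
\item[(a)] $\sum_{t\ge1}\|\mQ^t\|_2\le2\tau$ and $\|\mQ^t\|_2\le2\tau/t$;
\item[(b)] $H\le4H_\tau$ and $S\le\frac43S_\tau$;
\item[(c)] $\|\Sigma_\infty\|^2\le H\le4\|\Sigma_\infty\|^2$, where $\Sigma_\infty=\mQ(\mI-\mQ)^{-1}\mG$;
\item[(d)] $H\le4B/\gamma_w^2$, $S\le n\bar M/(1-\rho_w^2)$ and $\tau\le3/(1-\rho_w^2)$;
\item[(e)] if $w_{ii}\ge\delta$ for all $i$, then $1-\rho_w^2\ge\delta\gamma_w^2$.
\end{enumerate}
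\end{lemma}

\begin{proof}
The norms $\|\mQ^t\|_2$ are nonincreasing and at most $2^{-\lfloor t/\tau\rfloor}$, which gives (a). From $\Sigma_{j+\tau}=\Sigma_\tau+\mQ^\tau\Sigma_j$ we get $\sqrt H\le\sqrt{H_\tau}+\frac12\sqrt H$. Similarly $S\le S_\tau+S/4$, and (b) follows. Part (c) follows from $\Sigma_j=(\mI-\mQ^j)\Sigma_\infty$. Part (d) follows from $(\mI-\mW)\Sigma_j=(\mQ-\mQ^{j+1})\mG$ and $\|\mQ^t\|_2\le\rho_w^t$.

For (e), which is a variant of \cite[Theorem 1.3]{Cha}, write $\mW=\delta\mI+(1-\delta)\mW'$ with $\mW'$ doubly stochastic. Then
\[
\|\mW\phi\|^2=\delta\|\phi\|^2+(1-\delta)\|\mW'\phi\|^2-\delta(1-\delta)\|\phi-\mW'\phi\|^2\le\|\phi\|^2-\delta\|(\mI-\mW)\phi\|^2.\qedhere
\]
\end{proof}

Section~\ref{s:dsgd} describes the algorithm and splits its error into two parts, which are estimated in Section~\ref{s:analysis}. Section~\ref{s:main} contains the two-sided bounds, and Section~\ref{s:weights} the optimization of the weights. Examples and conclusions follow in Sections~\ref{s:examples} and~\ref{s:concl}.

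\section{Distributed Stochastic Gradient Descent}\label{s:dsgd}

From a deterministic starting point $\mx(0)$, DSGD iterates
\begin{equation}\label{dsgd}
x_i(k+1)=\sum_{j=1}^nw_{ij}\big(x_j(k)-\alpha_kg_j(k)\big).
\end{equation}

\begin{assumption}\label{a:f}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.
\end{assumption}

Assumptions \ref{a:noise}--\ref{a:f} are in force through Section~\ref{s:main}. Define
\[
\me(k):=\mx(k)-\one x_*^\T,\qquad \md(k):=\nabla F(\mx(k))-\mG,\qquad \mh(k):=\md(k)-\mu\me(k).
\]
The function $f_i-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth, so its gradient is cocoercive \cite[Theorem 2.1.5]{Nes}. Hence
\begin{equation}\label{coco}
\|\mh\|^2\le L\langle\mh,\me\rangle,\qquad \|\mh\|\le L\|\me\|,\qquad\|\md\|\le L\|\me\|.
\end{equation}
With $a_k:=1-\alpha_k\mu$, the iteration becomes
\begin{equation}\label{erec}
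\me(k+1)=\mW\big(a_k\me(k)-\alpha_k[\mh(k)+\mG+\mn(k)]\big).
\end{equation}

\subsection{Preliminary Results}

We subtract from \eqref{erec} a linear process that carries the effect of the network. The remainder can then be estimated using only $\|\mW\|_2\le1$.

We first separate the part of the noise that grows with the error. Assumption~\ref{a:noise} gives $v_i\le s_i^2+2M\|d_i\|^2$. Let $\nu_i':=s_i\nu_i/\max\{s_i,\sqrt{v_i}\}$ and $\nu_i'':=\nu_i-\nu_i'$. The multiplier is $\cF(k)$-measurable, so each of $\mn'$ and $\mn''$ has conditionally independent, centered rows. Moreover,
\begin{equation}\label{split}
\bE[\|\nu_i'\|^2\mid\cF(k)]\le s_i^2,\qquad
\bE[\|\nu_i''\|^2\mid\cF(k)]=(\sqrt{v_i}-s_i)_+^2\le2M\|d_i\|^2 .
\end{equation}
Define
\begin{equation}\label{zrec}
\mz(0)=0,\qquad\mz(k+1)=\mQ\big(a_k\mz(k)-\alpha_k[\mG+\mn'(k)]\big),\qquad \my:=\me-\mz .
\end{equation}
Since $\mJ\mz=\mJ\mG=0$, subtracting \eqref{zrec} from \eqref{erec} yields
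\begin{equation}\label{yrec}
\my(k+1)=\mW\big(a_k\my(k)-\alpha_k\mh(k)\big)-\alpha_k\big(\mJ\mn(k)+\mQ\mn''(k)\big).
\end{equation}
Let $Y(k):=\bE\|\my(k)\|^2$ and $Z(k):=\bE\|\mz(k)\|^2$.

\begin{lemma}\label{l:step}
If $\alpha_kL\le\frac1{2(1+M)}$, then
\[
Y(k+1)\le(a_k^2+8ML^2\alpha_k^2)Y(k)+5\alpha_kLZ(k)+\alpha_k^2\bar M .
\]
\end{lemma}

\begin{proof}
We omit the index $k$. By \eqref{coco} and Young's inequality,
\[
2\langle\mh,\my\rangle=2\langle\mh,\me\rangle-2\langle\mh,\mz\rangle\ge\|\mh\|^2/L-L\|\mz\|^2 .
\]
Because $\alpha L\le\frac12\le a\le1$, it follows that $\|a\my-\alpha\mh\|^2\le a^2\|\my\|^2+\alpha L\|\mz\|^2$.

The noise in \eqref{yrec} is conditionally centered, and its two parts are orthogonal. By \eqref{split},
\[
\bE[\|\mJ\mn+\mQ\mn''\|^2\mid\cF(k)]\le\frac1n\sum_iv_i+2M\|\md\|^2\le\bar M+8ML^2(\|\my\|^2+\|\mz\|^2).
\]
Combine the two estimates, using $\|\mW\|_2=1$ and $8ML^2\alpha^2\le4\alpha L$.
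\end{proof}

\section{Analysis}\label{s:analysis}

We take the stepsizes of \cite{POP},
\begin{equation}\label{step}
\alpha_k=\frac{\theta}{\mu\tk},\qquad\tk:=k+K,\qquad K=K_0:=\lceil2\theta(1+M)\kappa^2\rceil,\qquad\theta>1 .
\end{equation}
They satisfy the condition of Lemma~\ref{l:step}. The letter $C$ denotes positive constants that depend only on $\theta$.

\subsection{Bound on the Linear Part}

The next lemma sums the terms $\mQ^t\mG$ before taking norms. This keeps the cancellations that a bound through $\rho_w$ would lose.

\begin{lemma}\label{l:z}
For all $k\ge0$, $Z(k)\le4\alpha_k^2(H+S)$.
\end{lemma}

\begin{proof}
Let $k\ge1$. Unrolling \eqref{zrec} gives
\[
\mz(k)=-\sum_{t=1}^kb_t\mQ^t\big(\mG+\mn'(k-t)\big),\qquad b_t:=\alpha_{k-t}\prod_{j=k-t+1}^{k-1}a_j .
\]
We have $b_{t+1}/b_t=(\tk-t-\theta)/(\tk-t-1)\le1$ for $t<k$, and $b_1=\alpha_{k-1}\le2\alpha_k$. With $b_{k+1}:=0$, summation by parts gives
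\[
\Big\|\sum_{t=1}^kb_t\mQ^t\mG\Big\|=\Big\|\sum_{j=1}^k(b_j-b_{j+1})\Sigma_j\Big\|\le b_1\sqrt H .
\]
The noise terms are centered and uncorrelated across times and agents. By \eqref{split} they contribute at most $b_1^2S$.
\end{proof}

\subsection{Sublinear Rate}

The following estimate for scalar recursions preserves the leading constant.

\begin{lemma}\label{l:scalar}
Let $\vartheta>1$, $K\ge2\vartheta$ and $c_0,c_1,c_2\ge0$. Suppose that a nonnegative sequence satisfies
\[
X(k+1)\le\Big(1-\frac{2\vartheta}{\tk}+\frac{c_0K}{\tk^2}\Big)X(k)+\frac{c_1}{\tk^2}+\frac{c_2}{\tk^3}.
\]
Then, with $C'$ depending only on $\vartheta$ and $c_0$,
\[
X(k)\le\frac{c_1}{(2\vartheta-1)\tk}+C'\Big[\frac{c_2+Kc_1}{\tk^2}+X(0)\Big(\frac K{\tk}\Big)^{2\vartheta}\Big].
\]
\end{lemma}

\begin{proof}
Let $q_k\ge0$ be the coefficient of $X(k)$, and put $X'(k)=X(k)-c_1/((2\vartheta-1)\tk)$. Since $\tk^{-1}-\tk^{-2}\le(\tk+1)^{-1}$,
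\[
X'(k+1)\le q_kX'(k)+(c_2+c_0Kc_1)\tk^{-3}.
\]
From $1+x\le e^x$ and $\sum_{j\ge K}Kj^{-2}\le2$ we get $\prod_{j=t}^{k-1}q_j\le e^{2c_0}(\tilde t/\tk)^{2\vartheta}$. Unroll the recursion and use $\sum_{t<k}(\tilde t+1)^{2\vartheta}\tilde t^{-3}\le C'\tk^{2\vartheta-2}$.
\end{proof}

Define
\[
r(k):=\frac{\theta^2\bar M}{(2\theta-1)n\mu^2\tk},\qquad
\cR(k):=\frac{(\kappa T_*+K)\bar M}{\mu^2\tk^2}+A\Big(\frac K{\tk}\Big)^{2\theta}.
\]
The first expression is the centralized rate of \cite[Theorems 1 and 2]{POP}.

\begin{lemma}\label{l:rate}
For all $k\ge0$, $Y(k)\le nr(k)+C\cR(k)$ and $Z(k)\le C\cR(k)$.
\end{lemma}

\begin{proof}
The second bound follows from Lemma~\ref{l:z}. For the first, note that $8ML^2\alpha_k^2\le4\theta K/\tk^2$. By Lemmas~\ref{l:step} and~\ref{l:z}, Lemma~\ref{l:scalar} applies to $Y$ with $\vartheta=\theta$, $c_0=5\theta$, $c_1=\theta^2\bar M/\mu^2$, $c_2=20\theta^3\kappa(H+S)/\mu^2$ and $Y(0)=A$.
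\end{proof}

\section{Main Results}\label{s:main}

We measure performance by $\cE(k):=\frac1n\sum_i\bE\|x_i(k)-x_*\|^2$. We first bound this error from above, then prove a converse, and finally deduce the transient time.

\begin{theorem}\label{t:upper}
Let Assumptions \ref{a:noise}--\ref{a:f} hold, and run \eqref{dsgd} with the stepsizes \eqref{step}. For every $k\ge0$,
\begin{equation}\label{upper}
\cE(k)\le\frac{\theta^2\bar M}{(2\theta-1)n\mu^2\tk}\Big[1+C\,\frac{\kappa T_*+K}{\tk}\Big]+C\,\frac An\Big(\frac K{\tk}\Big)^{2\theta}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\mJ\mz=0$,
\[
\|\me\|^2=\|\mJ\my\|^2+\|\Pi\my+\mz\|^2\le\|\my\|^2+\|\Pi\my\|^2+2\|\mz\|^2 .
\]
By Lemma~\ref{l:rate} it suffices to prove $\bE\|\Pi\my(k)\|^2\le C\cR(k)$. Put $N:=nr(k)+\cR(k)$ and $u:=(\kappa\tau+K)/\tk$. As $u\,nr(k)\le C\cR(k)$, it is enough to show that
\begin{equation}\label{piy}
\bE\|\Pi\my(k)\|^2\le C\min\{1,u\}N .
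\end{equation}
For $u>1/2$ this follows from Lemma~\ref{l:rate}.

Suppose $u\le1/2$, so that $k\ge K$, and let $j=\lfloor k/2\rfloor$. For $j\le t\le k$ we have $\tilde t\ge\tk/2$, so $Y(t)$ and $\bE\|\me(t)\|^2$ are at most $CN$. By \eqref{yrec},
\[
\Pi\my(t+1)=\mQ\big(a_t\Pi\my(t)-\alpha_t\mh(t)-\alpha_t\mn''(t)\big).
\]
Unrolling from $j$ to $k$ expresses $\Pi\my(k)$ as a sum of three terms.
\begin{itemize}
\item The term containing $\my(j)$ has second moment at most $C\|\mQ^{k-j}\|_2^2N\le C(\tau/\tk)^2N$, by Lemma~\ref{l:mix}(a) and $k-j\ge\tk/4$.
\item The terms containing $\mh$ have total second moment at most $C(\kappa\tau/\tk)^2N$, by Minkowski's inequality, \eqref{coco} and Lemma~\ref{l:mix}(a).
\item The terms containing $\mn''$ are uncorrelated. By \eqref{split} they contribute at most $CN\sum_{t=j}^{k-1}ML^2\alpha_t^2\le C(K/\tk)N$.
\end{itemize}
This proves \eqref{piy}.
\end{proof}

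\begin{remark}
Lemma~\ref{l:mix}(d) gives $T_*\bar M=\cO((B+n)/(1-\rho_w)^2)$. So \eqref{upper} implies
\[
\cE(k)\le r(k)+\cO\Big(\frac{A+B+n}{n(1-\rho_w)^2}\Big)\frac1{\tk^2}.
\]
This is \cite[Theorem 1]{POP} without its $\tk^{-3/2}$ term, without a waiting period, and for $\theta>1$ in place of $\theta>2$. If $\mW$ is symmetric with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ and $M=0$, then $S=\sigma^2\sum_{j\ge2}\lambda_j^2/(1-\lambda_j^2)$, the eigenvalue sum of \cite{Tak}.
\end{remark}

In the converse, the costs and the initial point are arbitrary.

\begin{theorem}\label{t:lower}
In the setting of Theorem~\ref{t:upper}, let $\eta\in[0,1]$ be such that $v_i(t)\ge\eta s_i^2$ almost surely for all $i$ and $t$. (The value $\eta=0$ is always allowed.) For every $k\ge1$,
\[
\max_{k\le t\le2k}\cE(t)\ge\frac{H_k+\eta S_k}{50\,nL^2\tk^2}.
\]
\end{theorem}

\begin{proof}
We recover the forcing terms from the trajectory. Let $\mathbf u(t)=\me(t)/\alpha_t$. Since $\alpha_{t+1}^{-1}-\alpha_t^{-1}=\mu/\theta$, equation \eqref{erec} can be written as
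\[
\mW(\mG+\mn(t))=\mW\mathbf u(t)-\mathbf u(t+1)+\tfrac\mu\theta\me(t+1)-\mW\md(t).
\]
Fix $1\le j\le k$. Multiply by $\mW^{k+j-1-t}$ and sum over $k\le t<k+j$:
\[
\Sigma_j+\sum_{l=1}^j\mW^l\mn(k+j-l)=\mW^j\mathbf u(k)-\mathbf u(k+j)+\sum_{t=k}^{k+j-1}\mW^{k+j-1-t}\big(\tfrac\mu\theta\me(t+1)-\mW\md(t)\big).
\]
Let $E^2=n\max_{k\le t\le2k}\cE(t)$. The right side has root mean square at most $(4\mu/\theta+L)\tk E\le5L\tk E$.

On the left, the noise terms are centered and uncorrelated, and $\|[\mW^l]_i\|\ge\|[\mQ^l]_i\|$. The second moment of the left side is therefore at least $\|\Sigma_j\|^2+\eta S_j$. Hence both $H_k$ and $\eta S_k$ are at most $25L^2\tk^2E^2$.
\end{proof}

\subsection{Comparison with Centralized Implementation}

For a tolerance $\epsilon\in(0,1]$, define the transient time
\[
K_T:=\inf\{T\ge1:\ \cE(k)\le(1+\epsilon)r(k)\text{ for all }k\ge T\}.
\]
From here on, $\cO$, $\Omega$ and $\Theta$ hide dependence on $\theta,\mu,L,\sigma,M,\epsilon$ and on the constants $\eta,\delta$ in the hypotheses.

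\begin{corollary}[Transient Time of an Instance]\label{c:instance}
Let $T_0:=(\mu^2AK^{2\theta}/(\epsilon\bar M))^{1/(2\theta-1)}$, which does not depend on $\mW$. In the setting of Theorem~\ref{t:lower},
\[
\frac{H+\eta S}{C\kappa^2\bar M}-\tau-K\ \le\ K_T\ \le\ C\Big(\frac{\kappa T_*+K}{\epsilon}+T_0\Big).
\]
In particular, if $\eta>0$ and $T_0=\cO(T_*)$, then $K_T+\tau=\Theta(T_*)$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{upper}. For $k\ge K_T$, Theorem~\ref{t:lower} gives
\begin{equation}\label{necessary}
H_k+\eta S_k\le100\,nL^2\tk^2r(k)\le C\kappa^2\bar M\tk .
\end{equation}
Take $k=\max\{K_T,\tau\}$ and apply Lemma~\ref{l:mix}(b).
\end{proof}

\begin{corollary}[Transient Time of a Mixing Matrix]\label{c:worst}
If $A,B=\cO(n)$ and $w_{ii}\ge\delta>0$ for all $i$, then $K_T=\cO(n/\gamma_w^2)$.

Conversely, let $\mW$ satisfy Assumption~\ref{a:W} with $\gamma_w\le1/2$, and let $n$ exceed a sufficiently large constant. There is a matrix $\mG$ with $\mJ\mG=0$ and $B=n$ such that every instance with these gradients at the optimum has $K_T=\Omega(n/\gamma_w^2)$.
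\end{corollary}

\begin{proof}
Lemma~\ref{l:mix}(d),(e) give $T_*=\cO(n/\gamma_w^2)$, and $T_0=\cO(n)$. This proves the first claim.

For the second, choose $\phi\perp\one$ with $\|(\mI-\mW)\phi\|=\gamma_w\|\phi\|=\sqrt n$. Let the first column of $\mG$ be $(\mI-\mW)\phi$, and let the others be zero. The costs $\frac\mu2\|x\|^2+\langle G_i,x\rangle$ are one instance with this $\mG$.

The first column of $\frac1k\sum_{j=1}^k\Sigma_j$ is $\mW\phi-\bar\phi$, where $\bar\phi=\frac1k\sum_{j=1}^k\mW^{j+1}\phi$. Telescoping gives $\gamma_w\|\bar\phi\|\le\|(\mI-\mW)\bar\phi\|\le2\|\phi\|/k$. Also $\|\mW\phi\|\ge\|\phi\|/2$. Thus $H_k\ge\|\phi\|^2/16=n/(16\gamma_w^2)$ whenever $k\ge8/\gamma_w$. Apply \eqref{necessary} with $k=\max\{K_T,\lceil8/\gamma_w\rceil\}$.
\end{proof}

\section{Optimal Weights}\label{s:weights}

Double stochasticity limits the flow through each agent to one unit, however central that agent is. We now remove this restriction. Call $(\mW,m)$ \emph{admissible} if $\mW$ is nonnegative, row stochastic and supported on the graph, and
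\[
m^\T\mW=m^\T,\qquad\sum_im_i=n,\qquad m_i\ge\tfrac12\ \text{ for all }i .
\]
As in diffusion with agent dependent stepsizes \cite{CS15}, we run
\begin{equation}\label{wdsgd}
x_i(k+1)=\sum_{j=1}^nw_{ij}\Big(x_j(k)-\frac{\alpha_k}{m_j}g_j(k)\Big).
\end{equation}
This is \eqref{dsgd} when $m=\one$, and it needs no additional memory or messages.

In this section Assumptions \ref{a:noise} and \ref{a:f} hold, $\theta>2$, $B=\cO(n)$ and $\max_i\|x_i(0)-x_*\|=\cO(1)$. The offset $K$ in \eqref{step} may be any integer $K\ge K_0$. A larger offset amounts to starting later in the schedule, so we state all bounds for $K_T+K$. The definitions of $\cE$, $r$ and $K_T$ are unchanged.

Write $\Lambda=\operatorname{diag}(m)$ and $\langle\mx,\my\rangle_m=\sum_im_i\langle x_i,y_i\rangle$, with norm $\|\cdot\|_m$.

\subsection{Upper Bounds}

We first adapt the upper bound of Corollary~\ref{c:worst} to \eqref{wdsgd}.

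\begin{lemma}\label{l:weighted}
Let $(\mW,m)$ be admissible. Suppose that every $\phi\in\mathbb R^n$ with $m^\T\phi=0$ satisfies
\begin{equation}\label{gaps}
\|\phi\|_m\le R\|(\mI-\mW)\phi\|_m,\qquad\|\mW\phi\|_m^2\le(1-\beta)\|\phi\|_m^2,
\end{equation}
where $\beta\in(0,1]$ and $1/\beta=\cO(n^2\log^2n)$. Let $K=K_0+\lceil1/\beta\rceil$ and $T:=n(R^2+1/\beta)$. Then $K_T+K=\cO(T)$.
\end{lemma}

\begin{proof}
Within this proof let $\mJ=\frac1n\one m^\T$, $\Pi=\mI-\mJ$ and $\mQ=\mW-\mJ$. Then $\mJ$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_m$, and $\mJ\mW=\mW\mJ=\mJ$. Also $\mJ\Lambda^{-1}\mG=0$, $\|\mx\|^2\le2\|\mx\|_m^2$ and $\|\Lambda^{-1}\mx\|_m^2\le2\|\mx\|^2$.

Define $\mz$ and $\my$ by \eqref{zrec} with $\Lambda^{-1}(\mG+\mn')$ in place of $\mG+\mn'$. Let $Z$ and $Y$ be their second moments in $\|\cdot\|_m$. The proofs of Lemma~\ref{l:z} and Lemma~\ref{l:mix}(d) give
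\[
Z(k)\le4\alpha_k^2\big(8R^2B+2n\bar M/\beta\big)=\cO(T/\tk^2).
\]
With $\mb:=\Lambda^{-1}\md-\mu\mz$, we have
\begin{equation}\label{wy}
\my(k+1)=\mW(\my-\alpha_k\mb)-\alpha_k\big(\mJ\Lambda^{-1}\mn+\mQ\Lambda^{-1}\mn''\big).
\end{equation}
The last bracket is conditionally centered, with conditional second moment at most $\bar M+6M\|\md\|^2$. Both $\|\md\|$ and $\|\mb\|_m$ are $\cO(\|\my\|_m+\|\mz\|_m)$.

Comparing $\nabla F(\mx)$ with $\nabla F(\one x_*^\T+\my)$ gives $\langle\md,\my\rangle\ge\mu\|\my\|^2-L\|\my\|\|\mz\|$. The quadratic form $\|\my\|_m^2-\|\my\|^2=\langle\my,(\mI-\Lambda^{-1})\my\rangle_m$ has norm at most one and vanishes on the range of $\mJ$. Therefore
\begin{equation}\label{norms}
\big|\,\|\my\|_m^2-\|\my\|^2\big|\le2\|\my\|_m\|\Pi\my\|_m .
\end{equation}
It follows that
\[
\langle\mb,\my\rangle_m\ge\mu\|\my\|_m^2-2\mu\|\my\|_m\|\Pi\my\|_m-3L\|\my\|_m\|\mz\|_m .
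\]
By \eqref{gaps} and Young's inequality,
\begin{align*}
\|\mW(\my-\alpha_k\mb)\|_m^2&\le\|\my\|_m^2-2\alpha_k\langle\mb,\my\rangle_m+2\alpha_k^2\|\mb\|_m^2-\tfrac\beta2\|\Pi\my\|_m^2\\
&\le\Big(1-\frac{2\theta}{\tk}+\frac{8\theta^2K}{\tk^2}\Big)\|\my\|_m^2+6\alpha_kL\|\my\|_m\|\mz\|_m+2\alpha_k^2\|\mb\|_m^2 .
\end{align*}
Fix $\vartheta\in(2,\theta)$ with $(2\theta-1)/(2\vartheta-1)\le1+\epsilon/2$. The cross term is at most $2(\theta-\vartheta)\|\my\|_m^2/\tk+\cO(\|\mz\|_m^2/\tk)$. Lemma~\ref{l:scalar} now applies with $c_0=\cO(1)$, $c_1=\theta^2\bar M/\mu^2$, $c_2=\cO(T)$ and $Y(0)=\cO(n)$.

We have $K=\cO(T/n)$ and $K=\cO(n^{2\vartheta-2})$. Hence $n(K/\tk)^{2\vartheta}=\cO(T/\tk^2)$ for $k\ge T$, and
\[
Y(k)\le(1+\epsilon/2)\,nr(k)+\cO(T/\tk^2),\qquad k\ge T.
\]

It remains to return to the unweighted norm. Let $\pi_k^2=\bE\|\Pi\my(k)\|_m^2$. For $k\ge T$, \eqref{wy} gives $\pi_{k+1}\le(1-\beta/2)\pi_k+\cO(\tk^{-3/2})$. For $k\ge2T+2$, unrolling from $\lfloor k/2\rfloor$ gives
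\[
\pi_k=\cO\big(e^{-\beta k/4}+(\beta k)^{-1}\big)\tk^{-1/2}=\cO(T/k)\,\tk^{-1/2}.
\]
Together with \eqref{norms} and $\|\me\|\le\|\my\|+\sqrt2\|\mz\|_m$, this yields $\cE(k)\le\big(1+\epsilon/2+\cO(\sqrt{T/k})\big)r(k)$.
\end{proof}

We construct the weights from closed walks. An \emph{$(\ell,\chi)$-routing}, with $\chi\ge1$, consists of a root $o$, a map $i\mapsto i^+$ that assigns a neighbor to each agent, and closed walks $P_1,\dots,P_n$ in the graph. A step $(i,j)$ is \emph{regular} if $j=i^+$, and is a \emph{turn} otherwise. The walk $P_a$ must visit $o$ and $a$, have between $2$ and $\ell$ steps, and make at most $\chi$ turns.

The usual path argument gives $R=\cO(\ell^2)$. The next lemma replaces one factor $\ell$ by the number of turns.

\begin{lemma}\label{l:routing}
If the graph has an $(\ell,\chi)$-routing, then some admissible pair satisfies \eqref{gaps} with $R=400\chi\ell$ and $\beta=1/(32\ell^2)$.
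\end{lemma}

\begin{proof}
\emph{Construction.} For a probability vector $q$, give $P_a$ the weight $\omega_a=1+nq_a$, so that $\sum_a\omega_a=2n$. Let $c_{ij}$ be the total weight of the steps $(i,j)$, counted with multiplicity. The walks are closed, so $c_i:=\sum_jc_{ij}=\sum_jc_{ji}$. Put $c_i^+:=c_{ii^+}$. Then
\[
\sum_ic_i\le2n\ell,\qquad\sum_i(c_i-c_i^+)\le2n\chi .
\]
Choose $m_0\in[\frac12,1]$ so that the numbers $m_i:=m_0+c_i/(4\ell)$ sum to $n$, and set
\[
w_{ij}:=\frac{c_{ij}}{8\ell m_i}\quad(j\ne i),\qquad w_{ii}:=1-\frac{c_i}{8\ell m_i}\ge\frac12 .
\]
This pair is admissible.

\emph{Choice of $q$.} Let $\sum^{a}$ denote a sum over the starting vertices $i$ of the regular steps of $P_a$, with multiplicity. For any nonnegative numbers $\xi_i$,
\begin{equation}\label{count}
\sum_a\omega_a\sum\nolimits^{a}\frac{\xi_i}{c_i^+}\le\sum_i\xi_i .
\end{equation}
Define the continuous functions
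\[
\Psi_a(q):=\sum\nolimits^{a}\frac{(c_i-c_i^+)/\chi+m_i}{c_i^+}.
\]
By \eqref{count}, $\sum_a\omega_a\Psi_a\le3n$. Map $q$ to the set of probability vectors supported on the maximizers of $a\mapsto\Psi_a(q)$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. For that $q$,
\begin{equation}\label{psi}
\max_a\Psi_a=\sum_aq_a\Psi_a\le3 .
\end{equation}

\emph{The bound on $\beta$.} Let $m^\T\phi=0$ and $\psi=(\mI-\mW)\phi$. Put $\cD_i=\sum_jc_{ij}(\phi_i-\phi_j)^2$. Since the flow $c$ is balanced, $\cD:=\sum_i\cD_i=16\ell\langle\phi,\psi\rangle_m$. Let $V_a$ be the sum of $|\phi_i-\phi_j|$ over the steps of $P_a$. Every vertex $i$ of $P_a$ satisfies $|\phi_i-\phi_o|\le V_a$, so
\begin{equation}\label{var}
\|\phi\|_m^2\le\|\phi-\phi_o\one\|_m^2\le\sum_aV_a^2+\frac14\sum_a\omega_aV_a^2\le2\sum_a\omega_aV_a^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_a\omega_aV_a^2\le\ell\cD$. Thus $\|\phi\|_m^2\le32\ell^2\langle\phi,\psi\rangle_m$. The matrix $2\mW-\mI$ is row stochastic and preserves $m$, so it does not increase $\|\cdot\|_m$. Hence $\|\mW\phi\|_m^2\le\langle\phi,\mW\phi\rangle_m\le(1-\beta)\|\phi\|_m^2$.

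\emph{The bound on $R$.} Solve the identity $8\ell m_i\psi_i=\sum_jc_{ij}(\phi_i-\phi_j)$ for the regular increment. By the Cauchy--Schwarz inequality,
\[
c_i^+|\phi_i-\phi_{i^+}|\le\sqrt{(c_i-c_i^+)\cD_i}+8\ell m_i|\psi_i| .
\]
Use this on the regular steps of $P_a$. Another application of the Cauchy--Schwarz inequality, with \eqref{psi}, gives
\[
\frac{V_a^2}3\le\chi\sum_{\text{turns }(i,j)\text{ of }P_a}(\phi_i-\phi_j)^2+3\chi\sum\nolimits^{a}\frac{\cD_i}{c_i^+}+192\ell^2\sum\nolimits^{a}\frac{m_i\psi_i^2}{c_i^+}.
\]
Sum with the weights $\omega_a$ and apply \eqref{count} and \eqref{var}:
\[
\|\phi\|_m^2\le24\chi\cD+1152\ell^2\|\psi\|_m^2\le384\chi\ell\|\phi\|_m\|\psi\|_m+1152\ell^2\|\psi\|_m^2 .
\]
Therefore $\|\phi\|_m\le400\chi\ell\|\psi\|_m$.
\end{proof}

Short cycles through the root may cross each other many times, or share edges in opposite directions. Random priorities resolve these conflicts. The proof uses the classical count of records, as in the analysis of randomized incremental algorithms.

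\begin{lemma}\label{l:cycles}
Suppose that every agent lies on a simple cycle of length at most $\ell_\circ$ through a fixed agent $o$. Then there is a $(2\chi\ell_\circ,\chi)$-routing with $\chi=\lceil\log_2(2n(n+1))\rceil$.
\end{lemma}

\begin{proof}
Choose one such cycle for each agent and orient it arbitrarily. Give the cycles independent labels, uniform on $[0,1]$. For $i\ne o$, the \emph{owner} of $i$ is the cycle through $i$ with the smallest label. Let $i^+$ and $i^-$ be the successor and predecessor of $i$ on its owner. Choose $o^+$ arbitrarily.

Start at $a\ne o$ and follow $i\mapsto i^+$ until reaching $o$. The label of the owner never increases along this walk. The walk reaches $o$ or changes owner within $\ell_\circ$ steps.

At each vertex other than $o$, reveal one by one the unseen labels of the cycles through it. The current owner then has the smallest label revealed so far. So the number of owners encountered is at most the number of record minima in the revealed sequence. Each cycle is selected for revealing on the basis of earlier labels only. After revealing the remaining labels, we therefore have $n$ independent uniform variables. Their number $X$ of records satisfies $\bE2^X=\prod_{j=1}^n(1+1/j)=n+1$. Thus the walk meets more than $\chi$ owners with probability at most $(n+1)2^{-\chi-1}\le1/(4n)$.

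The same holds for the walk that follows $i\mapsto i^-$. By a union bound, we can fix labels for which all these walks meet at most $\chi$ owners.

Let $P_a$ be the reversed backward walk from $a$, followed by the forward walk from $a$. It has at most $2\chi\ell_\circ$ steps. All forward steps are regular. A step $(i^-,i)$ is regular unless $i^-=o$ or the two vertices have different owners, so there are at most $\chi$ turns. Finally, let $P_o$ be any of the other walks.
\end{proof}

\begin{theorem}\label{t:design}
In each case below, one can choose an admissible pair that depends only on the graph, and an offset $K$, so that \eqref{wdsgd} satisfies the stated bound.
\begin{enumerate}
\item[(a)] On every connected graph of diameter $D$, $K_T+K=\cO(nD^4)$.
\item[(b)] Under the hypothesis of Lemma~\ref{l:cycles}, $K_T+K=\cO(n\ell_\circ^2\log^4n)$. In particular, $K_T+K=\cO(n^3\log^4n)$ on every $2$-connected graph.
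\item[(c)] On rings and square grids, $K_T+K=\cO(nD^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:weighted} and~\ref{l:routing}, an $(\ell,\chi)$-routing with $\ell=\cO(n\log n)$ gives $K_T+K=\cO(n\chi^2\ell^2)$.

For (a), go from the root to each other agent and back along a shortest path, and take $\ell=\chi=2D$. For (b), use Lemma~\ref{l:cycles}. In a $2$-connected graph any two vertices lie on a common cycle, so $\ell_\circ\le n$.

For (c), an oriented ring is an $(n,1)$-routing. On the grid $\{0,\dots,b\}^2$ take the root $(0,0)$. Let $(j,t)^+$ be the right neighbor if $t=0$ and $j<b$, the left neighbor if $t=b$ and $j>0$, the lower neighbor if $j=0$ and $t>0$, and the upper neighbor otherwise. The counterclockwise boundaries of the rectangles $[0,j]\times[0,b]$, $1\le j\le b$, cover the grid. Each has at most $4b$ steps and at most one turn.
\end{proof}

\subsection{Sharpness}

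The next theorem shows that the powers of the diameter cannot be lowered.

\begin{theorem}\label{t:optimal}
Suppose that the graph contains two sets of at least $\delta n$ agents each, at distance $\Delta\ge144/\delta$. For every admissible pair and every $K\ge K_0$, there are quadratic costs with $B\le n$ for which $K_T+K=\Omega(n\Delta^2)$. If the graph is a tree, then $K_T+K=\Omega(n\Delta^4)$.
\end{theorem}

\begin{proof}
We take $p=1$ and may assume $K_T<\infty$. Let $\phi_i=\min\{1,\operatorname{dist}(i,U)/\Delta\}$, where $U$ is one of the two sets. Put $\mG=\phi-\frac1n\one\one^\T\phi$ and $f_i(x)=\frac\mu2x^2+G_ix$. Then $x_*=0$, $\|\mG\|_\infty\le1$ and $\|\mG\|^2\ge\delta n/2$. Across an edge, $G_i$ changes by at most $1/\Delta$.

\emph{A test vector.} The matrix $\cL=\Lambda(\mI-\mW)$ has zero row and column sums. Its off-diagonal entries are nonpositive, with total absolute value at most $n$. So $\|\cL^\T\mG\|_1\le n/\Delta$. For $s>0$, the matrix
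\[
s(s\mI+\cL^\T)^{-1}=\int_0^\infty se^{-st}e^{-t\cL^\T}dt
\]
is doubly stochastic. Let $\xi=s(s\mI+\cL^\T)^{-1}\mG$. Then
\[
\|\xi\|_\infty\le1,\qquad\cL^\T\xi=s(\mG-\xi),\qquad\mG-\xi=(s\mI+\cL^\T)^{-1}\cL^\T\mG .
\]
Consequently $\|\mG-\xi\|^2\le2\|\mG-\xi\|_1\le2n/(s\Delta)$.

On a tree, the flows $m_iw_{ij}$ and $m_jw_{ji}$ across each edge are equal, so $\cL$ is symmetric and positive semidefinite. Diagonalizing it gives $\|\mG-\xi\|^2\le\mG^\T\cL\mG/s\le n/(s\Delta^2)$.

Take $s=144/(\delta\Delta)$ in general, and $s=144/(\delta\Delta^2)$ for a tree. In both cases $s\le1$ and $\|\mG-\xi\|\le\|\mG\|/6$. Hence $\xi':=\xi-\Lambda^{-1}\cL^\T\xi$ satisfies $\|\xi'-\mG\|\le\|\mG\|/2$. This gives $\langle\xi',\mG\rangle\ge\delta n/4$ and $\|\xi'\|\le2\sqrt n$.

\emph{The mean trajectory.} Let $\hat\mx(t)=\bE\mx(t)$. Taking expectations in \eqref{wdsgd} and pairing with $\Lambda\xi$, we obtain
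\[
\alpha_t\langle\xi',\mG\rangle=\langle\Lambda\xi,\hat\mx(t)-\hat\mx(t+1)\rangle-\langle\cL^\T\xi+\alpha_t\mu\xi',\hat\mx(t)\rangle .
\]
Let $k\ge K_T$ and sum over $k\le t<k+\tk$. The stepsizes add up to between $\theta/(2\mu)$ and $\theta/\mu$. For $t\ge k$ we have $\|\hat\mx(t)\|^2\le2nr(k)=\cO(1/\tk)$. Also $\|\Lambda\xi\|\le n$ and $\|\cL^\T\xi\|\le s\sqrt n$. Therefore
\[
n=\cO\big(n\tk^{-1/2}+s\sqrt{n\tk}\big).
\]
Take $k=\max\{K_T,k_0\}$, where the constant $k_0$ is large enough to absorb the first term. This yields $K_T+K=\Omega(n/s^2)$.
\end{proof}

\section{Examples}\label{s:examples}

We evaluate the bounds analytically in three situations, with $A,B=\cO(n)$ throughout.

\subsection{Uneven Weights on a Ring}

Let $w_{ii}=\frac12$, $w_{i,i+1}=\frac38$ and $w_{i,i-1}=\frac18$. This circulant matrix is doubly stochastic and satisfies all the assumptions of \cite{POP}. The eigenvalues of $\mI-\mW$ are $\frac12(1-\cos t)-\frac{\mathrm i}4\sin t$ for $t\in\frac{2\pi}n\mathbb Z$. Hence $1-\rho_w=\Theta(n^{-2})$, while $\gamma_w=\Theta(n^{-1})$.

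By Corollary~\ref{c:worst}, the worst-case transient time of \eqref{dsgd} is $\Theta(n^3)$, although $n/(1-\rho_w)^2=\Theta(n^5)$. The symmetry used in the proof of \cite[Theorem 3]{POP} therefore cannot be dropped.

\subsection{Randomly Placed Data}

Assign $n$ fixed costs with $B=\Theta(n)$ to the agents by a uniformly random permutation. Averaging over the assignment gives $\bE[\mG\mG^\T]=\frac B{n-1}\Pi$. For symmetric $\mW$, Lemma~\ref{l:mix}(c) then gives
\[
\bE H=\Theta\Big(\sum_{j\ge2}\frac{\lambda_j^2}{(1-\lambda_j)^2}\Big).
\]
On a ring with all weights $1/3$, this is $\Theta(n^4)$, while $\tau+S/\bar M=\cO(n^3)$. Corollary~\ref{c:instance} shows that
\[
\bE K_T=\Theta(n^4)=\Theta\Big(\frac n{(1-\rho_w)^{3/2}}\Big).
\]
This is the exponent observed, without proof, for logistic regression with randomly drawn local data on rings in \cite[Section V-B]{POP}. The calculation does not explain the similar fit reported there for small grids.

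\subsection{Optimal Transient Times}

Theorems~\ref{t:design} and~\ref{t:optimal} give the last column of the following table. It lists the smallest worst-case value of $K_T+K$ over admissible pairs and offsets. The two distant sets are opposite arcs of the ring, opposite strips of the grid, and the leaves of the two subtrees of the root.

\begin{center}
\begin{tabular}{lcc}
\hline
Graph & $n/(1-\rho_w)^2$, any doubly stochastic $\mW$ & Optimal order for \eqref{wdsgd}\\
\hline
Ring & $\Omega(n^5)$ & $\Theta(n^3)$\\
Square grid & $\Omega(n^3)$ & $\Theta(n^2)$\\
Complete binary tree & $\Omega(n^3)$ & $\Theta(n\log^4n)$\\
\hline
\end{tabular}
\end{center}

The middle column follows from
\[
(1-\rho_w^2)\|\Pi\phi\|^2\le\|\phi\|^2-\|\mW\phi\|^2\le\sum_{i,j}w_{ij}(\phi_i-\phi_j)^2 .
\]
On the ring take $\phi$ to be the distance from a vertex, and on the grid a coordinate. On the tree take $\phi=\pm1$ on the two subtrees and $\phi=0$ at the root.

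\section{Conclusions}\label{s:concl}

The transient time of DSGD is determined by how the local gradients at the optimum and the noise accumulate under repeated mixing. The spectral gap can overestimate it by a polynomial factor, even in the worst case over the costs. Fixed nonnegative weights built from paths and cycles attain the optimal order on rings, square grids and complete binary trees. Two questions remain open. Our upper and lower bounds for a given instance differ in their dependence on the condition number, and we have not determined the optimal transient time on an arbitrary graph.

\end{document}
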